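\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\begin{frontmatter}

\title{Bounding the Path: A Short Proof of the Error Bounds for Data Value-Weighted Newton Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Data Value-Weighted Unlearning (\texttt{DVWU}), proposed by He, Yang and Chang, answers each deletion request with a Newton step in which the deleted points carry weights in $[0,1]$. Its main theorem bounds the gradient residual after any number of rounds, for $\ell_2$-regularized convex losses with bounded gradients and Lipschitz Hessians. We give a short, self-contained proof of this theorem with the original constants. The proof rests on one monotone scalar quantity, which bounds the total length of all the steps. The residual bound then follows by summing a Taylor expansion. The companion bound on the distance to the retrained model follows from the triangle inequality, in a stronger form that needs no Lipschitz Hessian. For $\epsilon\le1$ and requests and weights fixed in advance, this certifies each Gaussian-perturbed output against equally perturbed retraining. Both error bounds also hold under objective perturbation, but we show by example that the certificate claimed for that variant can fail.
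\end{abstract}

\end{frontmatter}

\section{Introduction}

A model trained on personal data may have to be corrected many times as users withdraw their records. Approximate machine unlearning replaces each retraining by a cheap update and masks the remaining error with noise~\cite{Guo,Sekhari}. To choose the noise level, one must know how large this error can become over a sequence of requests.

He, Yang and Chang~\cite{DVWU} study this problem for \texttt{DVWU}, which scales the gradient of each deleted point by a weight derived from its data value. Their main result, \cite[Theorem~1]{DVWU}, bounds the gradient residual of the weighted Newton update. Its companion, \cite[Theorem~2]{DVWU}, bounds the distance to the retrained model. The thresholds and noise levels of both their algorithms are read off from these bounds.

A single round is easy to analyze, because it starts at an exact minimizer. If the loss gradients are bounded by $C$ and the regularization parameter is $\lambda$, every such minimizer lies in the ball of radius $C/\lambda$, where the regularized gradients are bounded by $2C$. Later rounds start at approximate models, which can leave this ball.

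\medskip
\noindent\textbf{Motivation Example:} In dimension one, take $C=\lambda=1$ and three points with losses $-w$, $w$ and $-w$. The trained model is $1/3$. Deleting the first point with weight $0$ leaves it unchanged. Deleting the second with weight $1$, by the update~\eqref{eq:update} below, moves it to $1/3+(1+1/3)=5/3>C/\lambda$. Since the update contains the regularization gradient $\lambda w$, a larger model can in turn produce a larger next step.
\medskip

This leads to our question:

\textit{What is the least we need to know about the iterates in order to obtain the \texttt{DVWU} bounds?}

We show that the length of their path is enough. Our contributions are these.
\begin{itemize}
\item We bound the path length by a three-line monotonicity argument (Lemma~\ref{lem:path}). From it we derive \cite[Theorem~1]{DVWU} with the same constants, for all weights in $[0,1]$ and every round that leaves some data (Theorem~\ref{thm:residual}). The proof never refers to a retrained model, and never uses the error of one round to estimate the next step.
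\item We prove \cite[Theorem~2]{DVWU} with no Taylor expansion at all. This removes both the Lipschitz Hessian assumption and the corresponding term of the bound (Theorem~\ref{thm:gap}).
\item We deduce a per-round certificate for output perturbation, for $\epsilon\le 1$ and fixed requests and weights, relative to equally perturbed retraining (Theorem~\ref{thm:output}). For objective perturbation the error bounds persist, but \cite[Theorem~4]{DVWU} does not hold as stated (Proposition~\ref{prop:objective}).
\end{itemize}

Section~\ref{sec:related} credits earlier work and Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:path} states the path length bound, Section~\ref{sec:results} states its consequences, and Section~\ref{sec:conclusion} discusses limitations. Complete proofs are in Appendix~A; the main theorem needs only A.1 and A.2.

\section{Related Work}\label{sec:related}

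\subsection{Newton Updates for Machine Unlearning}

Guo \textit{et al.}~\cite{Guo} introduced certified removal by a Newton step. The idea of bounding the gradient residual by a Taylor remainder, and of accumulating such bounds over removals, is theirs, and we use it in Theorem~\ref{thm:residual}. Sekhari \textit{et al.}~\cite{Sekhari} bound the parameter error of one batch update and add Gaussian noise to the output. The stability of regularized minimizers, which supplies half of Theorem~\ref{thm:gap}, is classical~\cite{BE,CMS} and is a standard tool in unlearning~\cite{Neel,Sekhari}. We reprove both ingredients where they are used.

\subsection{Sequential and Weighted Deletion}

Neel \textit{et al.}~\cite{Neel} handle long request sequences by gradient descent on the retained data. Among second-order methods, Suriyakumar and Wilson~\cite{SW} and Kuang and Xia~\cite{KX} evaluate all derivatives at the original minimizer, so the feedback in our example does not arise. Shang \textit{et al.}~\cite{Shang} start each round at the previous iterate, but their steps use the full retained gradient, and their analysis concerns generalized linear models with random design. These results are for different, unweighted updates.

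The weighted update and the bounds reproved here are due to He, Yang and Chang~\cite{DVWU}, and we know of no other treatment of them. Their proofs are in an appendix that was not included in the version available to us. Our comparisons therefore refer to their statements and hypotheses.

\section{Problem Setting}\label{sec:setting}

\subsection{Learning Problem}

Let $\D$ be a training set of $n$ points and let $\lambda>0$. For nonempty $S\subseteq\D$ and $w\in\mathbb{R}^d$, put
\[
L(w;S)=\frac1{|S|}\sum_{z\in S}\ell(w,z)+\frac\lambda2\|w\|^2 .
\]
We write $L(w;z)$ when $S=\{z\}$, so that $L(w;S)$ is the average of $L(w;z)$ over $z\in S$. Norms are Euclidean for vectors and spectral for matrices. We use two assumptions from~\cite{DVWU}, each imposed for all $z\in\D$.
\begin{itemize}
\item[(H1)] $\ell(\cdot,z)$ is convex and twice differentiable, and $\|\nabla\ell(w,z)\|\le C$ for all $w\in\mathbb R^d$, where $C>0$.
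\item[(H2)] $\nabla^2\ell(\cdot,z)$ is $\beta$-Lipschitz.
\end{itemize}
The further assumption of~\cite{DVWU} that feature vectors have norm at most $1$ is not needed.

\subsection{Weighted One-Step Newton Update}

Let $\D^0=\D$. Round $t$ removes a batch $\M^t=\{z_1^t,\dots,z_m^t\}\subset\D^{t-1}$ and leaves $\D^t=\D^{t-1}\setminus\M^t$, of size
\[
n_t=n-tm>0 .
\]
Let $w^{*t}$ be the minimizer of $L(\cdot;\D^t)$. The update of \cite[Eq.~(6)]{DVWU} starts at $w^0=w^{*0}$ and sets $w^t=w^{t-1}+\Delta^t$, where
\begin{equation}\label{eq:update}
n_tH^t\Delta^t=\sum_{i=1}^m v_i^t\,\nabla L(w^{t-1};z_i^t),
\qquad H^t=\nabla^2L(w^{t-1};\D^t).
\end{equation}
Under (H1) we have $H^t\succeq\lambda I$, so $\Delta^t$ is well defined. As in \cite[Section~4]{DVWU}, the weights satisfy $v_i^t\in[0,1]$. Our error bounds hold however they are computed.

\subsection{Certified Unlearning}

\begin{definition}
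Random vectors $X$ and $Y$ are \textit{$(\epsilon,\delta)$-indistinguishable} if $\Pr[X\in E]\le e^\epsilon\Pr[Y\in E]+\delta$ for every measurable set $E$, and likewise with $X$ and $Y$ exchanged.
\end{definition}

A certificate asserts this relation between the model published after unlearning and the model published after retraining~\cite{Guo,Sekhari}.

\section{The Path Length Bound}\label{sec:path}

Let $P_t=\sum_{s=1}^t\|\Delta^s\|$ be the distance travelled in the first $t$ rounds. The number $2C+\lambda P_t$ bounds the regularized gradient of every data point at $w^t$. In round $t$ it grows by a factor of at most $n_{t-1}/n_t$, which is exactly the factor by which the dataset shrinks. Thus $n_t(2C+\lambda P_t)$ never increases. This observation, a discrete Gr\"onwall argument, gives the following lemma (see Appendix~A.1).

\begin{lemma}\label{lem:path}
Assume {\rm(H1)}. For every $t\ge0$ with $tm<n$ and every $z\in\D$,
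\[
\|\nabla L(w^t;z)\|\le\frac{2Cn}{n_t}
\qquad\text{and}\qquad
P_t\le\frac{2Cmt}{\lambda n_t}.
\]
\end{lemma}

\section{Guarantees for the One-Step Newton Update}\label{sec:results}

\subsection{Gradient Residual and Parameter Gap}

The next two theorems are proved in Appendices~A.2 and~A.3. The first is the main theorem of~\cite{DVWU}.

\begin{theorem}[{\cite[Theorem~1]{DVWU}}]\label{thm:residual}
Assume {\rm(H1)} and {\rm(H2)}. For all weights in $[0,1]$ and all $t\ge1$ with $tm<n$, the iterates~\eqref{eq:update} satisfy
\[
\|\nabla L(w^t;\D^t)\|\le B_t:=\frac{4\beta C^2m^2t}{\lambda^2(n-tm)^2}+\frac{4Cmt}{n-tm}.
\]
\end{theorem}

\begin{theorem}\label{thm:gap}
Assume only {\rm(H1)}. For all weights in $[0,1]$ and all $t\ge1$ with $tm<n$, the iterates~\eqref{eq:update} satisfy
\[
\|w^t-w^{*t}\|\le\frac{4Cmt}{\lambda(n-tm)}.
\]
\end{theorem}

The bound in \cite[Theorem~2]{DVWU} is $B_t/\lambda$. Theorem~\ref{thm:gap} implies it and shows that its first term can be dropped.

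\begin{remark}
The proofs apply equally to batches of sizes $m_1,m_2,\dots$. In all the bounds, replace $mt$ by $\sum_{s\le t}m_s$, and replace the one remaining factor $m$ in $B_t$ by $\max_{s\le t}m_s$.
\end{remark}

\subsection{Output Perturbation}

The distance bound yields a certificate through the Gaussian mechanism (see Appendix~A.4).

\begin{theorem}\label{thm:output}
Assume {\rm(H1)}, and fix the deletion batches, the weights in $[0,1]$ and a round $t\ge 1$ with $tm<n$. Let $0<\epsilon\le1$, $0<\delta<1$, $c=\sqrt{2\ln(1.25/\delta)}$ and $b\sim\mathcal N(0,\sigma^2I_d)$. If
\[
\sigma\ge\frac c\epsilon\cdot\frac{4Cmt}{\lambda(n-tm)},
\]
then $w^t+b$ and $w^{*t}+b$ are $(\epsilon,\delta)$-indistinguishable.
\end{theorem}

This includes the noise level $\sigma=cB_t/(\lambda\epsilon)$ of \cite[Theorem~3]{DVWU}. We have made two conditions explicit that are absent from that statement. First, the retrained model is also perturbed, as in~\cite{Sekhari}. This is necessary, since a point mass and a Gaussian are mutually singular. Second, $\epsilon\le1$, which is the range of the classical Gaussian calibration.

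\begin{remark}
The pseudocode of \cite[Algorithm~2]{DVWU} replaces $H^t$ by a recursively cached matrix, tests whether the residual is at most $B_t$, and retrains otherwise. Theorems~\ref{thm:residual} and~\ref{thm:gap}, like their originals, concern the update~\eqref{eq:update}. However, any model that passes the test is within $B_t/\lambda$ of $w^{*t}$, by~\eqref{eq:sc} below. The proof of Theorem~\ref{thm:output} therefore also covers the pseudocode at its own noise level, whenever the test is run.
\end{remark}

\subsection{Objective Perturbation}

In \cite[Algorithm~3]{DVWU}, $L$ is replaced throughout by $L^b(w;S)=L(w;S)+b^\top w$. Here $b\sim\mathcal N(0,(cB_T/\epsilon)^2I_d)$ is drawn once and $T$ is the number of rounds. Theorem~4 of~\cite{DVWU} asserts that the output is $(\epsilon,\delta)$-indistinguishable from the minimizer of $L^b(\cdot;\D^t)$. The error bounds carry over to this setting, but that assertion does not hold in general (see Appendix~A.5).

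\begin{proposition}\label{prop:objective}
{\rm(a)} For every $b\in\mathbb R^d$, Theorems~\ref{thm:residual} and~\ref{thm:gap} hold with $L^b$ in place of $L$.

{\rm(b)} There is a one-dimensional logistic regression problem satisfying {\rm(H1)} and {\rm(H2)}, with features in $[-1,1]$ and one deletion of weight $0$, for which \cite[Algorithm~3]{DVWU} with $\epsilon=1$ and $\delta=10^{-7}$ is not $(\epsilon,\delta)$-certified.
\end{proposition}

The cause is a known one. The density of a perturbed minimizer contains a Jacobian factor~\cite{CMS,RKW}, and a bound on the residual does not control it.

\section{Conclusion}\label{sec:conclusion}

Both error bounds for the weighted Newton update follow from the monotonicity of $n_t(2C+\lambda P_t)$. The residual bound needs one Taylor expansion in addition, and the parameter bound needs only strong convexity.

These guarantees have two limitations. First, they are uniform over the weights, so they also cover the choice $v_i^t=0$, which never changes the model. They do not explain any advantage of one weighting over another. Second, Theorem~\ref{thm:output} concerns one release. Certifying a whole sequence of releases requires further accounting, as in~\cite{KX,Shang}.

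\section*{Appendix A. Proofs}

\subsection*{A.1. Proof of Lemma~\ref{lem:path}}

Put $u_t=2C+\lambda P_t$. Since $\nabla L(w^0;\D)=0$, the vector $-\lambda w^0$ is an average of loss gradients, so $\lambda\|w^0\|\le C$. Hence, for every $z\in\D$,
\[
\|\nabla L(w^t;z)\|\le C+\lambda\|w^0\|+\lambda P_t\le u_t .
\]
For $t\ge1$, the update~\eqref{eq:update} and $H^t\succeq\lambda I$ now give
\[
n_t(u_t-u_{t-1})=\lambda n_t\|\Delta^t\|\le m\,u_{t-1}.
\]
As $n_t+m=n_{t-1}$, this says
\[
n_tu_t\le n_{t-1}u_{t-1}\le\dots\le n_0u_0=2Cn .
\]
Thus $u_t\le2Cn/n_t$ and $\lambda P_t=u_t-2C\le2Cmt/n_t$. \qed

\subsection*{A.2. Proof of Theorem~\ref{thm:residual}}

If $n\le2mt$, averaging the first bound of Lemma~\ref{lem:path} over $z\in\D^t$ gives $\|\nabla L(w^t;\D^t)\|\le4Cmt/n_t\le B_t$.

Otherwise $n<2n_s$ for all $0\le s\le t$, so the lemma gives $\|\nabla L(w^s;z)\|\le4C$ for all such $s$ and all $z\in\D$. By~\eqref{eq:update}, $n_s\|\Delta^s\|\le4Cm/\lambda$ for $1\le s\le t$.

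Let $G^s=\sum_{z\in\D^s}\nabla L(w^s;z)=n_s\nabla L(w^s;\D^s)$, so that $G^0=0$. Expanding about $w^{s-1}$ and using~\eqref{eq:update},
\begin{align*}
G^s&=\sum_{z\in\D^s}\nabla L(w^{s-1};z)+n_sH^s\Delta^s+R^s\\
&=G^{s-1}-\sum_{i=1}^m(1-v_i^s)\nabla L(w^{s-1};z_i^s)+R^s ,
\end{align*}
where $R^s=n_s\int_0^1\bigl(\nabla^2L(w^{s-1}+r\Delta^s;\D^s)-H^s\bigr)\Delta^s\,dr$. The sum over $i$ has norm at most $4Cm$, and (H2) gives
\[
\|R^s\|\le\frac\beta2\,n_s\|\Delta^s\|^2\le\frac{2\beta Cm}\lambda\|\Delta^s\| .
\]
Summing over $s=1,\dots,t$ and using the second bound of the lemma,
\[
\|G^t\|\le4Cmt+\frac{2\beta Cm}\lambda P_t
\le4Cmt+\frac{4\beta C^2m^2t}{\lambda^2n_t}=n_tB_t .
\]
Dividing by $n_t$ proves the theorem. \qed

\subsection*{A.3. Proof of Theorem~\ref{thm:gap}}

Strong convexity gives $\lambda\|w-w^{*t}\|^2\le\langle\nabla L(w;\D^t),w-w^{*t}\rangle$, and hence
\begin{equation}\label{eq:sc}
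\lambda\|w-w^{*t}\|\le\|\nabla L(w;\D^t)\|\qquad\text{for all }w .
\end{equation}
The vectors $\nabla L(w^0;z)$, $z\in\D$, sum to zero, and each has norm at most $2C$ by Lemma~\ref{lem:path}. Their sum over $\D^t$ is minus their sum over the $mt$ deleted points, so $\|\nabla L(w^0;\D^t)\|\le2Cmt/n_t$. By~\eqref{eq:sc} and the lemma,
\[
\|w^t-w^{*t}\|\le P_t+\|w^0-w^{*t}\|\le\frac{2Cmt}{\lambda n_t}+\frac{2Cmt}{\lambda n_t},
\]
as claimed. \qed

\subsection*{A.4. Proof of Theorem~\ref{thm:output}}

We use the Gaussian mechanism \cite[Theorem~A.1]{DR}: if $0<\epsilon\le1$, $0<\delta<1$, $\|p-q\|\le r$ and $\sigma\ge cr/\epsilon>0$, then $\mathcal N(p,\sigma^2I_d)$ and $\mathcal N(q,\sigma^2I_d)$ are $(\epsilon,\delta)$-indistinguishable. (It is stated there for $\epsilon<1$ and $c^2>2\ln(1.25/\delta)$. The boundary cases follow by continuity, for each fixed event.) Apply it with $p=w^t$, $q=w^{*t}$ and $r$ equal to the bound of Theorem~\ref{thm:gap}. \qed

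\subsection*{A.5. Proof of Proposition~\ref{prop:objective}}

(a) Up to a constant, $\frac\lambda2\|w\|^2+b^\top w$ equals $\frac\lambda2\|w+b/\lambda\|^2$. In the variable $\tilde w=w+b/\lambda$, the function $L^b$ is therefore, up to a constant, an unperturbed objective with losses $\ell(\tilde w-b/\lambda,z)$. The translation preserves (H1), (H2), the update~\eqref{eq:update}, gradients and distances.

(b) Take $d=m=T=1$, $n=2$, $\lambda=0.01$ and $\ell(w,(x,y))=\ln(1+e^{-yxw})$. The points are $z_1=(1,1)$ and $z_2=(0,1)$, so we may take $C=\beta=1$. Delete $z_1$ with weight $0$, the weight that \texttt{DVWU} assigns when its valuation method returns zero. Then $B_1=40004$, and the standard deviation $\sigma=cB_1$ of $b$ lies between $10^5$ and $2.3\cdot10^5$.

The residual test passes by (a), so the algorithm outputs $X=w^0$. This output and the retrained model $Y$ are determined by
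\[
b=\frac1{2(1+e^X)}-\lambda X
\qquad\text{and}\qquad
b=-\lambda Y .
\]
Both right-hand sides are strictly decreasing. Hence $|X|\le1$ exactly when $b$ lies in an interval of length $2\lambda+\frac{e-1}{2(e+1)}>0.25$, and $|Y|\le1$ exactly when $b$ lies in an interval of length $0.02$. Both intervals are contained in $[-1,1]$, where the density of $b$ is between $0.39/\sigma$ and $0.4/\sigma$. Therefore
\[
\Pr[|X|\le1]-e\Pr[|Y|\le1]\ge\frac{0.25\cdot0.39-e\cdot0.02\cdot0.4}{\sigma}>\frac{0.07}\sigma>3\cdot10^{-7},
\]
which exceeds $\delta$. \qed

\end{document}
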